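\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Sharp Posterior Contraction Rates for Gaussian Process Priors on Unbounded Domains: When Confluent Hypergeometric Covariances Outperform Mat\'ern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a bounded domain, a Gaussian process prior that is smoother than the target function can be repaired by rescaling, and the Mat\'ern and Confluent Hypergeometric (CH) covariance classes then yield the same minimax rate. In this paper, we show that both conclusions can fail for regression on $\R^d$ when the design has polynomial tails of index $\gamma$. We first express the posterior contraction rate of an isotropic Gaussian process prior with a monotone spectral density as a single explicit integral. The upper and lower bounds match up to constants and hold simultaneously over all such priors, so they also cover hyperparameters selected from the data. We then find the best rate attainable by tuning the variance and lengthscale. For $\eta$-regular functions, $\gamma>2\eta$ and smoothness parameter $v\ge\eta$, the rescaled Mat\'ern prior is minimax optimal if $2v<\gamma$. If $2v>\gamma$, it loses a power of the sample size under every tuning rule and every hyperprior. The squared exponential prior loses a power for every such $\gamma$. Whenever the Mat\'ern prior loses a power in this way, a long-range CH prior with the same $v$ is polynomially faster, and for sufficiently rough functions it is minimax optimal. A hierarchical prior attains these rates without knowledge of $\eta$ or $\gamma$.
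\end{abstract}

\tableofcontents

\section{Introduction}

Stationary Gaussian processes (GPs) are standard priors for an unknown regression function. A centered isotropic GP on $\R^d$ can be described by its spectral density $m$, through
\[
\mathrm{cov}(W_x,W_y)=\int_{\R^d}e^{i\langle\lambda,x-y\rangle}m(|\lambda|)\,d\lambda .
\]
In practice one fixes the shape of $m$ and tunes the variance $\sigma^2=\int m(|\lambda|)d\lambda$ and a lengthscale. The Mat\'ern class with smoothness $v$ and lengthscale $\phi$ has
\begin{equation}\label{eq:matern}
m(u)=c_{v}\,\sigma^2\phi^d(2v+\phi^2u^2)^{-v-d/2}.
\end{equation}
The Confluent Hypergeometric (CH) class of \citet{ma} mixes \eqref{eq:matern} over an inverse gamma distribution for $\phi^2$, which gives
\begin{equation}\label{eq:CH}
m(u)=c_{v,\alpha}\,\sigma^2\beta^d\int_0^\infty(4vh+\beta^2u^2)^{-v-d/2}h^{v+\alpha-1}e^{-h}\,dh .
\end{equation}
Here $c_v$ and $c_{v,\alpha}$ are normalizing constants and $\beta$ is the lengthscale. The CH covariance has the same local smoothness as the Mat\'ern covariance, but decays like $|x-y|^{-2\alpha}$.

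On bounded domains, the shape of $m$ matters little once the lengthscale is tuned. \citet{vz07,vz09} show that rescaled squared exponential priors attain the minimax rate $n^{-\eta/(2\eta+d)}$ for $\eta$-regular functions up to logarithms. \citet{fb} obtain this rate without logarithms for rescaled Mat\'ern priors with any $v\ge\eta$, and for rescaled CH priors with $\alpha>d/2+1$. Rescaling has since been used to speed up computation \citep{kassi}, and \citet{sanz} gives matching risk bounds for Mat\'ern regression with quasi-uniform designs on the torus. The CH prior often performs better than Mat\'ern in the experiments of \citet{fb}, but their rates do not distinguish the two. They leave unbounded domains and random designs as open problems.

Less is known when the covariates are unbounded. For $\eta\le1$, \citet{kkw} show that the classical rate remains attainable if the covariates have more than $2\eta$ moments. Upper bounds for Gaussian kernels under tail conditions on the design appear in \citet{eberts} and \citet{nieman}. For a fixed Mat\'ern kernel and design density $p$, \citet{seeger} bound the information gain using the eigenvalue asymptotics of \citet{widom}, in which the integral $\int p^{d/(2v+d)}$ appears. These works do not determine what tuning can achieve. Lower bounds for GP posteriors have mostly concerned deterministic hyperparameters \citep{castillo,giordano} or particular hyperpriors \citep{ckp}.

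In this paper, we consider designs that behave like a sample from a density $p(x)\asymp(1+|x|)^{-d-\gamma}$, such as a multivariate $t$ distribution with $\gamma$ degrees of freedom. Put $\rho=\gamma/(d+\gamma)$. Our main theorem states that for a prior with bounded variance, the squared contraction rate over $\eta$-regular functions is of the exact order
\[
\int_{|\lambda|\ge1}\frac{m(|\lambda|)+|\lambda|^{-2\eta-d}}{\{1+n\,m(|\lambda|)\}^{\rho}}\,d\lambda ,
\]
whenever this quantity decays polynomially in $n$. A truncated version covers large variances. The lower bound holds at one fixed true function and for all $m$ at once. It therefore applies to every empirical Bayes rule and every hyperprior.

Minimizing this integral gives the best possible rates for the Mat\'ern, CH and squared exponential classes. When $\gamma>2\eta$, rescaling repairs an oversmooth Mat\'ern prior if $2v<\gamma$, and cannot do so if $2v>\gamma$. In the latter case the CH class with the same $v$ and $\alpha<d/2$ is faster by a power of $n$. To our knowledge, this is the first separation of the two classes in posterior contraction rate.

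Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:general} gives the rate for general isotropic priors. Section~\ref{sec:classes} treats the three parametric classes and the hierarchical procedure, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Preliminaries on Gaussian Process Regression over $\R^d$}\label{sec:prelim}

\subsection{Notation and the Space of $\eta$-regular Functions}

We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants may depend on the fixed parameters of the problem, but not on $n$. In Section~\ref{sec:general} they do not depend on $m$, and in Section~\ref{sec:classes} they depend on $m$ only through $v$ and $\alpha$. All statements are for large $n$. The symbol $\preceq$ denotes the order on symmetric matrices. We identify a function $h$ with its vector of values at the design points $x_1,\dots,x_n$, and put
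\[
\|h\|^2=\sum_{i=1}^nh(x_i)^2,\qquad \|h\|_n^2=\|h\|^2/n .
\]
The spectrum of a function is the support of its Fourier transform.

For $\eta>0$, let $\cC^\eta$ be a ball of fixed radius in the H\"older--Zygmund space $B^\eta_{\infty,\infty}(\R^d)$. For noninteger $\eta$ this is the usual space of bounded $\eta$-H\"older functions. Every $w_0\in\cC^\eta$ has a Littlewood--Paley expansion
\begin{equation}\label{eq:LP}
w_0=\sum_{j\ge0}f_j,\qquad \|f_j\|_\infty\lesssim2^{-j\eta},
\end{equation}
where $f_0$ has spectrum in $\{|\lambda|\le2\}$ and $f_j$, $j\ge1$, has spectrum in $\{2^{j-1}\le|\lambda|\le2^{j+1}\}$.

Our lower bounds hold at almost every function of the form
\begin{equation}\label{eq:wz}
w_\zeta(x)=c_\eta\sum_{j\ge0}2^{-j\eta}\sum_{k\in\mathbb Z^d}\zeta_{jk}\,\varphi(2^jx-k).
\end{equation}
Here the $\zeta_{jk}$ are independent and uniform on $[-1,1]$, and $\varphi$ is smooth, supported in $(-1,2)^d$ and equal to one on $[0,1]^d$. The derivatives of order $l$ of the $j$th term are $O(2^{j(l-\eta)})$. Hence $w_\zeta\in\cC^\eta$ for all $\zeta$ if $c_\eta>0$ is small enough.

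\subsection{Designs with Polynomial Tails}

Fix $\gamma>0$. Throughout, $r$ ranges over $\{1,2,4,\dots\}$, and
\[
\rho=\frac{\gamma}{d+\gamma},\qquad t_r=nr^{-d-\gamma},\qquad r_n=n^{1/(d+\gamma)}.
\]
The number $t_r$ is the intensity of the design at distance $r$ from the origin. We call a design \emph{regular} if, for fixed constants $c_0,C_0>0$ and all $r\le2r_n$:
\begin{itemize}
\item[(D1)] at most $C_0nr^{-\gamma}$ design points have $|x_i|>r$;
\item[(D2)] the shell $\{r\le|x|\le3r/2\}$ contains a set $\cX_r$ of at least $c_0nr^{-\gamma}$ design points whose mutual distances are at least $t_r^{-1/d}$;
\item[(D3)] any two design points are at least $n^{-3}$ apart.
\end{itemize}
After a change of $C_0$, (D1) holds for all real radii in $[1,2r_n]$. By \emph{fixed design} we mean a sequence of regular designs. By \emph{random design} we mean an independent sample from a distribution $P$ with density $p(x)\asymp(1+|x|)^{-d-\gamma}$.

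\begin{lemma}\label{lem:design}
For suitable $c_0$ and $C_0$, a random design is regular with probability $1-O(1/n)$.
\end{lemma}

\subsection{Nonparametric Regression with Isotropic Priors}

We observe $Y_i=w_0(x_i)+\xi_i$, where the errors are independent of each other and of the design, and are centered Gaussian with known variance, taken to be one.

Fix a constant $A\ge d+1$. Let $\cM_n$ be the set of nonincreasing functions $m:(0,\infty)\to[0,\infty)$ with $\sigma^2<\infty$ and
\begin{equation}\label{eq:growth}
m(u)\le(n\Lambda/u)^A\{1+m(\Lambda)\}\qquad\text{for all }\Lambda\ge1,\ 0<u\le\Lambda .
\end{equation}
Monotonicity gives $m(u)\lesssim\sigma^2u^{-d}$, so \eqref{eq:growth} holds whenever $\sigma^2\le n^{A-1}$. It also holds for all Mat\'ern and CH densities with $2v+d\le A$, whatever their variance and lengthscale, because $u^{2v+d}m(u)$ is then nondecreasing.

Let $\Pi_m$ be the GP prior with spectral density $m$. Its reproducing kernel Hilbert space (RKHS) $\HH$ consists of the real functions $h(x)=\int e^{i\langle\lambda,x\rangle}\hat h(\lambda)d\lambda$ with $\|h\|_\HH^2=\int|\hat h|^2/m<\infty$. Let $K$ be the prior covariance matrix at the design points, and let $S=S(m)=K(I+K)^{-1}$. At these points the posterior is $N(SY,S)$. We also use the decentering functional
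\[
\cD(m)=w_0^T(I+K)^{-1}w_0=\min_{h\in\HH}\{\|w_0-h\|^2+\|h\|_\HH^2\}.
\]
The posterior mean $\bar w\in\HH$ satisfies $\bar w-w_0=S\xi-(I-S)w_0$ at the design points, and $\|\bar w\|_\HH^2=Y^TS(I-S)Y$. Since $0\preceq S\preceq I$,
\begin{equation}\label{eq:basic}
\|\bar w-w_0\|^2+\|\bar w\|_\HH^2\le4\cD(m)+4\xi^TS\xi .
\end{equation}

\section{Posterior Contraction Rates for General Isotropic Priors}\label{sec:general}

For $m\in\cM_n$ put $\tilde m(u)=\min\{m(u),u^{-d}\}$ and define
\begin{equation}\label{eq:R}
\cR_n(m)=\int_1^\infty\frac{\tilde m(u)+u^{-2\eta-d}}{\{1+n\tilde m(u)\}^\rho}\,u^{d-1}du .
\end{equation}
If $\sigma^2$ is bounded, then $\tilde m\asymp m$. In this section we show that $\cR_n(m)$ is the squared contraction rate.

It is convenient to work with sums. Let $\psi(y)=y(1+y)^{-\rho}\asymp\min(y,y^{1-\rho})$, $m_j=\tilde m(2^j)$, and
\[
V_n=\sum_{j\ge0}2^{jd}\psi(nm_j),\qquad B_n=n\sum_{j\ge0}2^{-2j\eta}(1+nm_j)^{-\rho}.
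\]
Since $m_0\le1$, we have $\psi(nm_0)\le n^{1-\rho}\lesssim B_n\lesssim n$. Splitting \eqref{eq:R} into dyadic intervals and using monotonicity then gives
\begin{equation}\label{eq:dyadic}
n\cR_n(m)\asymp V_n+B_n .
\end{equation}

\subsection{Posterior Spread and Approximation}

The first lemma determines the spread of the posterior and controls the noise uniformly in $m$.

\begin{lemma}\label{lem:trace}
For a regular design and all $m\in\cM_n$,
\[
\min(n,V_n)\lesssim\tr S\lesssim V_n+n^{1-\rho}.
\]
Moreover, with probability tending to one uniformly over regular designs, $\xi^TS\xi\lesssim V_n+n^{1-\rho}$ simultaneously for all $m\in\cM_n$.
\end{lemma}

The next lemma measures how well the RKHS approximates $\eta$-regular functions.

\begin{lemma}\label{lem:decenter}
For a regular design, all $m\in\cM_n$ and all $w_0\in\cC^\eta$, we have $\cD(m)\lesssim B_n$.
\end{lemma}

On a ball of radius $r$, a function with frequencies below $\Lambda$ is close to a polynomial whose degree is of order $r\Lambda$. The third lemma says that such polynomials cannot fit $w_\zeta$. Its statement does not involve $m$, which is why our lower bound is uniform over priors.

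\begin{lemma}\label{lem:poly}
There is $c_1>0$ such that the following holds for every $\delta_2>0$ and almost every $\zeta$. For all $r\le r_n$ and $\Lambda\in\{1,2,4,\dots\}$ with $r\Lambda\ge n^{\delta_2}$ and $\Lambda^d\le c_1t_r$, every polynomial $q$ of degree less than $16r\Lambda$ satisfies
\[
\sum_{x\in\cX_r}\{w_\zeta(x)-q(x)\}^2\ge c_1nr^{-\gamma}\Lambda^{-2\eta}.
\]
This holds for all large $n$ under fixed design, and with probability tending to one under random design.
\end{lemma}

\subsection{Matching Upper and Lower Bounds}

Combining the three lemmas leads to our main theorem.

\begin{theorem}\label{thm:main}
Consider fixed or random design, and let $\eta>0$ and $\delta\in(0,1)$. There are constants $c,C>0$ such that the following limits hold in (outer) probability.
\begin{itemize}
\item[(i)] For every $w_0\in\cC^\eta$,
\[
\sup_{m\in\cM_n}\Pi_m\big(w:\|w-w_0\|_n^2>C\cR_n(m)\mid Y\big)\to0 .
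\]
\item[(ii)] For almost every $\zeta$, if $w_0=w_\zeta$, then
\[
\sup_{m\in\cM_n}\Pi_m\big(w:\|w-w_0\|_n^2<c\min\{\cR_n(m),n^{-\delta}\}\mid Y\big)\to0 .
\]
\end{itemize}
\end{theorem}

Because of the suprema, $m$ may be chosen after seeing the data, even by an oracle that knows $w_0$. A hierarchical posterior is a mixture of the posteriors $\Pi_m(\cdot\mid Y)$, so (ii) applies to it as well.

The formula has a simple interpretation, which is not used in the proof. Near a point $x$, the posterior learns frequency $u$ only if $np(x)m(u)\gtrsim1$, much as in the variable kernel description of splines by \citet{silverman}. The region where this fails has probability of order $\{1+nm(u)\}^{-\rho}$. There one pays both for the prior variance $m(u)$ and for the missed signal $u^{-2\eta-d}$.

For deterministic hyperparameters, the same formula gives the risk at a new design point. No truncation of the posterior and no lower bound on $\eta$ is needed.

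\begin{theorem}\label{thm:L2}
Under random design, let $m\in\cM_n$ be deterministic, possibly depending on $n$, with $\sigma^2\lesssim1$. For every $\delta\in(0,1)$,
\[
\min\{\cR_n(m),n^{-\delta}\}\lesssim\sup_{w_0\in\cC^\eta}E_{w_0}\int\|w-w_0\|_{L_2(P)}^2\,d\Pi_m(w\mid Y)\lesssim\cR_n(m).
\]
\end{theorem}

\section{Posterior Contraction Rates for Rescaled and Hierarchical Priors}\label{sec:classes}

\subsection{The Rescaled Mat\'ern and CH Classes}

Fix $v>0$ and put $s=2v+d$. For the Mat\'ern class, let $a=1/\phi$ and $\kappa=0$. For the CH class, fix $\alpha>0$ and let $a=1/\beta$ and $\kappa=(d-2\alpha)_+$. We exclude the boundary cases, where logarithmic factors can arise, by assuming
\begin{equation}\label{eq:noncrit}
2v\ne\gamma,\qquad 2\eta/\rho\notin\{\kappa,s\},\qquad\text{and, for the CH class, }\alpha\ne d/2 .
\end{equation}
Let $\bar\eta=\min(\eta,\rho s/2)$ and $b=2\bar\eta/\rho$, and define
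\begin{equation}\label{eq:rate}
\Delta=\frac{d\,(2v-\gamma)_+}{d+\gamma}\cdot\frac{(b-\kappa)_+}{s-\kappa},\qquad
\varepsilon_n=n^{-\bar\eta/(2\bar\eta+d+\Delta)}.
\end{equation}

\begin{theorem}\label{thm:classes}
Consider fixed or random design and a Mat\'ern or CH prior satisfying \eqref{eq:noncrit}.
\begin{itemize}
\item[(i)] Let $L=n^{1/(2\bar\eta+d+\Delta)}$, and choose
\[
a=L^{1-(b-\kappa)_+/(s-\kappa)},\qquad\sigma^2=a^{d-s}L^s/n .
\]
Then $\sigma^2\le1$, and for every $w_0\in\cC^\eta$ the posterior contracts at the rate $\varepsilon_n$ in $\|\cdot\|_n$. Under random design it also does so in $L_2(P)$.
\item[(ii)] There is $c>0$ such that for almost every $\zeta$, if $w_0=w_\zeta$, then in probability
\[
\sup_{\sigma^2>0,\ a>0}\Pi_m\big(w:\|w-w_0\|_n<c\,\varepsilon_n\mid Y\big)\to0 .
\]
In particular, no estimator of $(\sigma^2,a)$ and no hyperprior on $(\sigma^2,a)$, even one that depends on $n$, gives a faster rate.
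\end{itemize}
\end{theorem}

To interpret the theorem, take $v\ge\eta$ as in \citet{fb}, and let $\gamma>2\eta$. Then $\bar\eta=\eta$. The minimax rate is still $n^{-\eta/(2\eta+d)}$: the lower bound of \citet{stone} applies on the unit cube, and the choice $v=\eta$ attains it. There are three consequences.

First, the optimally rescaled Mat\'ern prior is minimax optimal if $2v<\gamma$ and polynomially suboptimal if $2v>\gamma$. Thus, among the values $v\ge\eta$, only $v=\eta$ is optimal for all $\gamma>2\eta$. Rescaling does not remove the need to match the smoothness.

Second, when $2v>\gamma$, every CH prior with $\alpha<d/2$ has a smaller $\Delta$ than the Mat\'ern prior with the same $v$. This is because $(b-\kappa)/(s-\kappa)$ is strictly decreasing in $\kappa$ when $b<s$. For $\alpha>d/2$ the two rates coincide. The gain therefore comes from covariances that are not integrable.

Third, if $\alpha<d/2-\eta(1+d/\gamma)$, then $\Delta=0$ and the CH prior is minimax optimal however large $v$ is. For example, let $d=2$, $\gamma=3$, $\eta=1/2$ and $v=5$. The best Mat\'ern rate is $n^{-9/61}$, while CH priors with $\alpha<1/6$ attain the minimax rate $n^{-1/6}$.

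\subsection{The Rescaled Squared Exponential Class}

The squared exponential prior has $m(u)=\pi^{-d/2}\sigma^2a^{-d}e^{-u^2/a^2}$. It is nearly minimax on the cube for every $\eta$ \citep{vz09}. On $\R^d$ it loses a power of $n$ for every $\eta$, however many moments the design has.

\begin{theorem}\label{thm:SE}
For the squared exponential class with $a>0$ and $\sigma^2\le n^{A-1}$, part (ii) of Theorem~\ref{thm:classes} holds with
\[
\varepsilon_n=\{n(\log n)^{d/2}\}^{-\eta/(2\eta+d+2\eta d/\gamma)} .
\]
This rate is attained, in the sense of part (i), by a deterministic choice of $a$ and of $\sigma^2\asymp1$.
\end{theorem}

\subsection{Adaptive Posterior Contraction Rates}

The tuning in Theorem~\ref{thm:classes} depends on $\eta$ and $\gamma$. To remove this dependence we put a gamma prior on $a^d$, as in \citet{vz09} and \citet{fb}. The optimal variance of the long-range CH prior typically tends to zero, so we put a prior on $\sigma^2$ as well.

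\begin{theorem}\label{thm:adapt}
Consider fixed or random design and a Mat\'ern or CH prior satisfying \eqref{eq:noncrit}. Let $a^d$ and $\sigma^2$ have independent gamma and beta priors with fixed parameters. For every $w_0\in\cC^\eta$ and a sufficiently large constant $M$,
\[
E_{w_0}\Pi\big(w:\|w-w_0\|_n>M\varepsilon_n\mid Y\big)\to0,
\]
where $\varepsilon_n$ is given by \eqref{eq:rate}.
\end{theorem}

Suppose that $2\eta<\gamma<2v$ and $\alpha<d/2$. By Theorems~\ref{thm:classes} and \ref{thm:adapt}, the hierarchical CH prior, which uses neither $\eta$ nor $\gamma$, is polynomially faster than a Mat\'ern prior of the same smoothness tuned by an oracle.

\section{Discussion}\label{sec:disc}

With a nearly uniform design, the posterior has one cutoff frequency, and a lengthscale suffices to place it correctly. With polynomial tails, different regions have different cutoffs, and the rate depends on the spectral density over a whole range of frequencies. Below the inverse lengthscale the Mat\'ern density is flat, whereas the long-range CH density follows a power law. This accounts for the separation in Theorem~\ref{thm:classes}.

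Several questions remain. Our results for data-driven hyperparameters use the empirical norm, and the $L_2(P)$ result assumes deterministic hyperparameters. The lower bounds concern the full posterior, and we have not determined the best rate for its mean alone. They apply to maximum marginal likelihood, but we have not shown that this method attains them. Finally, it would be useful to extend \eqref{eq:R} to anisotropic priors and to designs whose tails depend on the direction.

\appendix

\section{Proofs of Main Results}

By Lemma~\ref{lem:design}, we may condition on a regular design when proving limits in probability. We use the following consequence of Lemma~1 of \citet{lm}: if $0\preceq Q\preceq I$ and $\xi\sim N(0,I)$, then
\begin{equation}\label{eq:LM}
\Pr(\xi^TQ\xi>2\tr Q+3y)\le e^{-y},\qquad y>0 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:design}}

For $r\le2r_n$, the count in (D1) is binomial with mean of order $nr^{-\gamma}\gtrsim n^{1-\rho}$. For (D2), place in the shell a family of cubes of side $t_r^{-1/d}$, at least $t_r^{-1/d}$ apart, whose number is of order $t_rr^d=nr^{-\gamma}$. Each cube has $P$-measure of order $1/n$, so it is occupied with probability bounded away from zero. The occupancy indicators are negatively associated and therefore satisfy Chernoff's bound \citep{dubhashi}. Take one point from each occupied cube. For suitable constants, (D1) and (D2) fail with probability at most $2\exp(-cn^{1-\rho})$ for each of the $O(\log n)$ radii. Since $p$ is bounded, (D3) fails with probability $O(n^{2-3d})$. \qed

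\subsection{Proof of Lemma \ref{lem:trace}}

\emph{Lower bound.} By eigenvalue interlacing, $\tr S$ does not increase when the design is reduced to $\cX=\bigcup_r\cX_r$. For this design, the diagonal entry of $S$ at $x$ is the posterior variance
\begin{equation}\label{eq:lev}
\sup_{h\in\HH}\frac{h(x)^2}{\|h\|_\HH^2+\sum_{y\in\cX}h(y)^2}.
\end{equation}
Fix $x\in\cX_r$. The number of other points of $\cX$ within distance $u$ of $x$ is $O(t_ru^d)$ for $u<r/4$, by (D2). For $u\ge r/4$ it is at most $n\lesssim t_ru^{d+\gamma}$. Let $\vartheta$ be a real Schwartz function with $\vartheta(0)=1$ and spectrum in $\{1/2<|\lambda|<1\}$. Integrating the decay of $\vartheta$ against these counts gives
\begin{equation}\label{eq:count}
\sum_{y\in\cX\setminus\{x\}}|\vartheta(2^j(y-x))|\lesssim t_r2^{-jd},\qquad j\ge0 .
\end{equation}

Let $J_r$ be the set of $j\ge0$ for which $r$ is the smallest radius with $t_rm_j\le1$. Since $m_j\le1$, the sets $J_r$ with $r\le2r_n$ partition the nonnegative integers. Put $z_j=2^{jd}m_j$, $\Sigma_r=\sum_{j\in J_r}z_j$, and
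\[
h(y)=\sum_{j\in J_r}z_j\vartheta(2^j(y-x)).
\]
Then $h(x)=\Sigma_r$. The terms have disjoint spectra, and $m\ge m_j$ on the $j$th, so $\|h\|_\HH^2\lesssim\Sigma_r$. By \eqref{eq:count} and Young's convolution inequality, with all indices in $J_r$,
\[
\sum_{y\ne x}h(y)^2\lesssim t_r\sum_{j\le l}z_jz_l2^{-ld}\lesssim t_r\sum_jz_j^22^{-jd}=\sum_jz_jt_rm_j\le\Sigma_r .
\]
Hence \eqref{eq:lev} is at least a constant times $\min(1,\Sigma_r)$.

If $r>1$ and $j\in J_r$, then $m_j\asymp1/t_r$ and $2^{jd}\le1/m_j$, so $\Sigma_r\lesssim1$. For all $r$ and $j\in J_r$ we have $r^{d+\gamma}\asymp1+nm_j$, so $nr^{-\gamma}z_j\asymp2^{jd}\psi(nm_j)$. Summing over $x$ yields
\[
\tr S\gtrsim n\min(1,\Sigma_1)+\sum_{r>1}nr^{-\gamma}\Sigma_r\gtrsim\min(n,V_n).
\]

\emph{Upper bounds.} Put $T=V_n+n^{1-\rho}$. We construct a matrix $\bar S$ such that
\begin{equation}\label{eq:bracket}
0\preceq\bar S\preceq I,\qquad\tr\bar S\lesssim T,\qquad S\preceq\bar S+C(T/n)I,
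\end{equation}
and such that $\bar S$ takes only $\exp\{O(\log^2n)\}$ values as $m$ ranges over $\cM_n$. The trace bound then follows at once. The noise bound follows from $\Pr(\|\xi\|^2>2n)\to0$, from \eqref{eq:LM} with $y=n^{1-\rho}$, and from a union bound.

Let $j_*\ge0$ be the smallest integer such that $m(2^j)<2^{-jd}$ for all $j\ge j_*$. It exists because $m$ is monotone and integrable. Put $\Lambda=2^{j_*}$. Either $j_*=0$ or $m_{j_*-1}=2^d\Lambda^{-d}$, so in both cases $\Lambda^d\psi(n\Lambda^{-d})\lesssim T$. If $\Lambda^d>n$, then $T\gtrsim n$ and we take $\bar S=I$.

Otherwise let $R=(n\Lambda^{-d})^{1/(d+\gamma)}\in[1,r_n]$, and note that $R\Lambda\ge r_n$. Let $F\subset\R^n$ be the space of vectors that agree with a polynomial of degree less than $\lceil8R\Lambda\rceil$ at the design points in $\{|x|\le R\}$. By (D1),
\[
\dim F\lesssim(R\Lambda)^d+nR^{-\gamma}\asymp\Lambda^d\psi(n\Lambda^{-d})\lesssim T.
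\]
Let $K_0$ be the covariance matrix of the frequencies $|\lambda|\le\Lambda$ of the prior. Let $G_j$ be the covariance matrix for the spectral density $1\{|\lambda|\le2^{j+1}\}$. Then
\[
K\preceq K_0+\sum_{j\ge j_*}m_jG_j .
\]
We bound the low, high and intermediate frequencies in turn.

By Lemma~\ref{lem:taylor}(b,c), $z^TK_0z\le n^{-2}\|z\|^2$ for $z\perp F$. Next let $J=\lceil3\log_2n\rceil$. For $j>J$, (D3) and Lemma~\ref{lem:sampling} give $G_j\preceq C2^{jd}I$. Since also $nm_j\le1$ for these $j$, we get $\sum_{j>J}m_jG_j\preceq C(T/n)I$. For $j_*\le j\le J$, round $\max(m_j,n^{-1}2^{-Jd})$ up to an integer power of two, $\bar m_j\le1$, and put $\bar K=\sum_{j=j_*}^J\bar m_jG_j$. By Lemma~\ref{lem:logdet} and the subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices,
\[
\log\det(I+\bar K)\lesssim\sum_{j=j_*}^J2^{jd}\psi(n\bar m_j)\lesssim V_n+1 .
\]

Let $P_F$ be the orthogonal projection onto $F$, let $K'=(I-P_F)\bar K(I-P_F)$, and put $\bar S=P_F+K'(I+K')^{-1}$. Then $0\preceq\bar S\preceq I$ and $\tr\bar S\le\dim F+\log\det(I+\bar K)\lesssim T$. For $y\in\R^n$,
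\[
y^TSy=\min_{z}\{\|y-z\|^2+z^TKz\},\qquad y^T\bar Sy=\min_{z\perp F}\{\|y-z\|^2+z^T\bar Kz\}.
\]
The second minimum is attained at $z=(I-\bar S)y$, which has $\|z\|\le\|y\|$. Inserting this $z$ in the first minimum proves \eqref{eq:bracket}. Finally, $\bar S$ is determined by $j_*$ and by $O(\log n)$ numbers $\bar m_j$, each of which takes $O(\log n)$ values. \qed

\subsection{Proof of Lemma \ref{lem:decenter}}

Fix an integer $k>\gamma$. Let $\chi$ be a real Schwartz function with spectrum in $\{|\lambda|\le1/4\}$ and $|1-\chi(x)|\lesssim\min(1,|x|)^k$. To construct it, take a real Schwartz function $\chi_0$ with such a spectrum and $\chi_0(0)=1$, and multiply it by a Taylor polynomial of $1/\chi_0$.

Expand $w_0$ as in \eqref{eq:LP}. If $nm_{j+2}\ge1$, put $R_j=(nm_{j+2})^{1/(d+\gamma)}\in[1,r_n]$ and $h_j=f_j\chi(\cdot/R_j)$. Otherwise put $h_j=0$. The spectra of the $h_j$ have bounded overlap, and $m\ge m_{j+2}$ on the $j$th. Thus the finite sum $h=\sum_jh_j$ satisfies
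\[
\|h\|_\HH^2\lesssim\sum_{j:\,nm_{j+2}\ge1}\frac{2^{-2j\eta}R_j^d}{m_{j+2}}=n\sum_{j:\,nm_{j+2}\ge1}2^{-2j\eta}(nm_{j+2})^{-\rho}\lesssim B_n .
\]
Summing (D1) over dyadic shells gives $\sum_i\min(1,|x_i|/R_j)^k\lesssim nR_j^{-\gamma}$. Hence, for every $j$, the error $e_j=f_j-h_j$ satisfies
\[
\|e_j\|_\infty\lesssim2^{-j\eta},\qquad\sum_i|e_j(x_i)|\lesssim n2^{-j\eta}(1+nm_{j+2})^{-\rho}.
\]
It follows that $\|w_0-h\|^2\le2\sum_{j\le l}\|e_l\|_\infty\sum_i|e_j(x_i)|\lesssim B_n$. \qed

\subsection{Proof of Lemma \ref{lem:poly}}

Fix a regular design and an admissible pair $(r,\Lambda)$. Let $2^l=\ell\Lambda$, where $\ell$ is a large fixed power of two, and require $c_1\le\ell^{-d}$, so that $2^{ld}\le t_r$. Partition $\R^d$ into the cubes $2^{-l}(k+[0,1)^d)$. At most $C(r2^l)^d$ of them meet $\cX_r$, and each contains at most $Ct_r2^{-ld}$ of its points. Since $|\cX_r|\ge c_0t_rr^d$, at least $c(r2^l)^d$ cubes contain at least $ct_r2^{-ld}$ points each.

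Among these cubes, select $N\gtrsim(r2^l)^d$ whose indices $k$ are congruent modulo $2$ in every coordinate. The constants so far do not depend on $\ell$, so we can choose $\ell$ to make $N\ge2(16r\Lambda)^d$.

Let $\zeta'\in[-1,1]^N$ collect the coefficients $\zeta_{lk}$ of the selected cubes, and condition on all other coefficients. On the selected cube $k$, the function $w_\zeta$ equals $c_\eta2^{-l\eta}\zeta_{lk}$ plus a fixed function. Averaging $w_\zeta-q$ over the points in each cube and applying Jensen's inequality gives
\[
\min_q\sum_{x\in\cX_r}\{w_\zeta(x)-q(x)\}^2\gtrsim t_r2^{-ld}2^{-2l\eta}\,\mathrm{dist}(\zeta',F)^2,
\]
where $F\subset\R^N$ is a fixed affine space of dimension at most $(16r\Lambda)^d\le N/2$.

The density of $\zeta'$ is at most $e^N$ times the standard normal density. Therefore, for $y>0$,
\[
E\exp\{-y\,\mathrm{dist}(\zeta',F)^2\}\le e^N(1+2y)^{-N/4}.
\]
With $1+2y=e^{12}$, Markov's inequality shows that $\mathrm{dist}(\zeta',F)^2\ge N/y$ except with probability $e^{-N}\le\exp(-n^{\delta_2})$. This gives the asserted inequality for small $c_1$.

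There are $O(\log^2n)$ pairs $(r,\Lambda)$, so the total failure probabilities are summable in $n$. For fixed design, apply the Borel--Cantelli lemma. For random design, Fubini's theorem shows that for almost every $\zeta$ the probability that the design is regular and the inequality fails is summable in $n$. Lemma~\ref{lem:design} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We work on the event of Lemma~\ref{lem:trace}. By \eqref{eq:basic}, and by \eqref{eq:LM} applied to the posterior, for all $m\in\cM_n$,
\begin{equation}\label{eq:upper}
\Pi_m\big(\|w-w_0\|^2>C\{\cD(m)+V_n+n^{1-\rho}\}\mid Y\big)\le\exp(-n^{1-\rho}).
\end{equation}
Part (i) now follows from Lemma~\ref{lem:decenter} and \eqref{eq:dyadic}.

For part (ii) we show that a much better fit than \eqref{eq:upper} guarantees would require a larger RKHS norm than \eqref{eq:basic} allows. This is in the spirit of \citet{castillo}. Put $\delta_1=\delta\rho/3$ and $\delta_2=\delta_1/(d+\gamma+2\eta)$, and assume also that the conclusion of Lemma~\ref{lem:poly} holds. Neither event depends on $m$. Fix $m\in\cM_n$ and let
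\[
\tau=\tau_0\min(1,n^{1-\delta_1}/B_n),
\]
where $\tau_0\in(0,1)$ is a small constant chosen in Case~2.

\medskip\noindent\emph{Case 1: $V_n\ge\tau^{3/\rho}B_n$.} Since $B_n\lesssim n$, we have $\tau^{3/\rho}B_n\gtrsim\min(B_n,n^{1-\delta})$. By Lemma~\ref{lem:trace} and \eqref{eq:dyadic},
\[
\tr S\gtrsim\min\{n\cR_n(m),n^{1-\delta}\},
\]
which tends to infinity uniformly in $m$. By Anderson's and Chebyshev's inequalities, any ball of squared radius $\tr S/2$ has posterior mass at most $8/\tr S$. This proves the claim in this case.

\medskip\noindent\emph{Case 2: $V_n<\tau^{3/\rho}B_n$.} In Steps 1--4, implied constants do not depend on $\tau_0$.

\emph{Step 1: choice of shells.} We first show that $n^{1-\rho}\lesssim\tau^2B_n$. If $nm_0\ge1$, the terms $j=0$ give $n^{1-\rho}\lesssim V_n^\rho B_n^{1-\rho}\le\tau^3B_n$. Otherwise $B_n\asymp n$, and $\tau^2B_n\gtrsim\tau_0^2n^{1-2\delta_1}\ge n^{1-\rho}$ for large $n$.

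Define $R$ by $nR^{-\gamma}=\tau B_n$. Then $R^\gamma\lesssim\tau n^\rho$, and $1\le R\le r_n$ for small $\tau_0$. Since $V_n\le\tau^3B_n$, all $r\le R$ satisfy
\begin{equation}\label{eq:shell}
1/t_r\lesssim\tau,\qquad r^\gamma V_n/n\le\tau^2(r/R)^\gamma .
\end{equation}

\emph{Step 2: choice of frequencies.} Let
\[
j_1(r)=\min\{j\ge0:t_rm_j\le\tau\},\qquad j(r)=\min\{j\ge j_1(r):r2^j\ge n^{\delta_2}\},
\]
and $\Lambda_r=2^{j(r)}$. Let $r\le R$. For $j\ge j(r)$ we have $nm_j\le r^{d+\gamma}$, so $\psi(nm_j)\gtrsim nm_jr^{-\gamma}$. By \eqref{eq:shell},
\begin{equation}\label{eq:tail}
\sum_{j\ge j(r)}2^{jd}m_j\lesssim\tau^2(r/R)^\gamma .
\end{equation}
For small $\tau_0$ this sum is less than one. Hence $m(2^j)=m_j<1$ for all $j\ge j(r)$.

We next check that $\Lambda_r^d\le c_1t_r$ for small $\tau_0$ and large $n$. If $j(r)=0$, this follows from \eqref{eq:shell}. If $j(r)>j_1(r)$, then $r\Lambda_r<2n^{\delta_2}$, so $\Lambda_r^d/t_r\le(2n^{\delta_2})^{d+\gamma}/n\to0$. If $j(r)=j_1(r)\ge1$, then $m_{j(r)-1}>\tau/t_r$. In that case $V_n\gtrsim\Lambda_r^d(n\tau/t_r)r^{-\gamma}$, and \eqref{eq:shell} gives $\Lambda_r^d/t_r\lesssim\tau$. So Lemma~\ref{lem:poly} applies to $(r,\Lambda_r)$ for every $r\le R$.

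\emph{Step 3: the signal above these frequencies is large.} We claim that
\begin{equation}\label{eq:Z}
Z:=\sum_{r\le R}nr^{-\gamma}\Lambda_r^{-2\eta}\gtrsim\tau_0^{\rho-1}\tau B_n .
\end{equation}
If $j(r)>j_1(r)$ for some $r\le R$, that term alone is $\gtrsim n^{1-\delta_1}\ge\tau B_n/\tau_0$. Suppose instead that $j(r)=j_1(r)$ for all $r\le R$. Summing over all radii, we have
\[
\sum_{r\ge1}nr^{-\gamma}2^{-2\eta j_1(r)}\asymp n\sum_{j\ge0}2^{-2j\eta}\sum_{r:\,t_rm_j\le\tau}r^{-\gamma}\gtrsim n\sum_{j\ge0}2^{-2j\eta}(1+nm_j/\tau)^{-\rho}\ge\tau^\rho B_n .
\]
The radii $r>R$ contribute $O(nR^{-\gamma})=O(\tau B_n)$. Since $\rho<1$ and $\tau\le\tau_0$, \eqref{eq:Z} follows for small $\tau_0$.

\emph{Step 4: the posterior mean misses this signal.} By \eqref{eq:basic} and Lemmas~\ref{lem:trace} and \ref{lem:decenter}, $\|\bar w\|_\HH^2\lesssim B_n$. Let $h_j$ be the part of $\bar w$ with frequencies $2^j<|\lambda|\le2^{j+1}$. These parts are orthogonal in both $\HH$ and $L_2(\R^d)$. For $j\ge j(r)$, Step~2 gives $\|h_j\|_{L_2}^2\lesssim m_j\|h_j\|_\HH^2$.

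Apply Lemma~\ref{lem:sampling} on $\cX_r$ once to the sum of the $h_j$ with $j\ge j(r)$ and $2^{jd}\le t_r$, and separately to each remaining $h_j$ with $j\ge j(r)$. With the triangle and Cauchy--Schwarz inequalities, this gives
\[
\sum_{x\in\cX_r}\Big\{\sum_{j\ge j(r)}h_j(x)\Big\}^2\lesssim\sum_{j\ge j(r)}t_rm_j\|h_j\|_\HH^2+\|\bar w\|_\HH^2\sum_{j\ge j(r)}2^{jd}m_j .
\]
Now sum over $r\le R$. For each $j$, the numbers $t_rm_j$ that occur belong to a geometric sequence and are at most $\tau$. Together with \eqref{eq:tail}, this bounds the total by $C\tau\|\bar w\|_\HH^2\lesssim\tau B_n$.

The rest of $\bar w$ has frequencies $|\lambda|\le\Lambda_r$. By Lemma~\ref{lem:taylor}(a,c), on $\{|x|\le2r\}$ it is within $n^{-3/2}\|\bar w\|_\HH$ of a polynomial $q_r$ of degree less than $16r\Lambda_r$. Since $n^{-2}\le\tau$, Lemma~\ref{lem:poly} yields
\[
c_1Z\le\sum_{r\le R}\sum_{x\in\cX_r}\{w_0(x)-q_r(x)\}^2\le2\|w_0-\bar w\|^2+C\tau B_n .
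\]
By \eqref{eq:Z}, we can fix $\tau_0$ so small that $\|w_0-\bar w\|^2\ge\tau B_n$.

Project the posterior onto the direction of $w_0-\bar w$. Since $S\preceq I$,
\[
\Pi_m(\|w-w_0\|^2\le\tau B_n/4\mid Y)\le\exp(-\tau B_n/8).
\]
In Case~2 we have $\tau B_n\gtrsim\min\{n\cR_n(m),n^{1-\delta}\}$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:L2}}

Given the design, the expected posterior risk in $\|\cdot\|_n^2$ equals
\[
n^{-1}\{\|(I-S)w_0\|^2+\tr S^2+\tr S\}.
\]
This is $O(\cR_n)$ for regular designs and is always bounded. Since $\cR_n\gtrsim n^{-\rho}$, Lemma~\ref{lem:design} and Theorem~\ref{thm:main}(ii) give both asserted bounds for the empirical norm.

We pass to $L_2(P)$ by leaving out one observation, a standard device in ridge regression \citep[see][]{mourtada}. Draw $n+1$ observations. Let $\mu$ and $z\le\sigma^2$ be the posterior mean and variance of $(w-w_0)(x_{n+1})$ given the first $n$ of them. The $L_2(P)$ risk is $E(\mu^2+z)$. Adding the last observation changes the mean to $(\mu+z\xi_{n+1})/(1+z)$ and the variance to $z/(1+z)$. By exchangeability, the empirical risk at sample size $n+1$ is therefore
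\[
E\Big\{\frac{\mu^2+z^2}{(1+z)^2}+\frac{z}{1+z}\Big\}\asymp E(\mu^2+z).
\]
It remains to note that $\cR_{n+1}\asymp\cR_n$. \qed

\subsection{Proof of Theorem \ref{thm:classes}}

Take $A\ge s$. By Theorems~\ref{thm:main} and \ref{thm:L2} with a small $\delta$, it suffices to show that $\cR_n\gtrsim\varepsilon_n^2$ for all $(\sigma^2,a)$, and that the stated choice has $\sigma^2\le1$ and $\cR_n\lesssim\varepsilon_n^2$. We use the identity
\[
s(1-\rho)-d=d(2v-\gamma)/(d+\gamma).
\]

\emph{Upper bound.} Put $U=n\sigma^2a^{-d}=(L/a)^s$. Then $1\le a\le L$, $1\le U\le L^b$ and $Ua^\kappa=L^{\max(b,\kappa)}$. Also $\max(a^dU^{1-\rho},a^dU^{d/s})=L^{d+\Delta}$. It follows that $n\ge L^{2\bar\eta}a^dU^{1-\rho}$, and so $\sigma^2\le U^\rho L^{-2\bar\eta}\le1$.

By Lemma~\ref{lem:shape}, the part of \eqref{eq:R} with numerator $\tilde m$ is $O(L^{d+\Delta}/n)=O(L^{-2\bar\eta})$. The same lemma gives $n\tilde m(u)\asymp\min\{Ua^\kappa u^{-\kappa},(L/u)^s\}$. The other part of \eqref{eq:R} is therefore at most a constant times
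\[
L^{-2\eta}+\int_1^L\big\{L^{-\rho\max(b,\kappa)}u^{\rho\kappa}+(u/L)^{\rho s}\big\}u^{-2\eta-1}du\lesssim L^{-2\bar\eta}=\varepsilon_n^2,
\]
where we used $2\eta\notin\{\rho\kappa,\rho s\}$.

\emph{Lower bound.} Let $(\sigma^2,a)$ be arbitrary. By \eqref{eq:dyadic}, for every $u\ge1$,
\begin{equation}\label{eq:point}
\cR_n\gtrsim\frac{u^{-2\eta}+u^d\tilde m(u)}{\{1+n\tilde m(u)\}^\rho}.
\end{equation}
Now define $L$ by $L^{-2\bar\eta}=C_1\cR_n$, with $C_1$ a large constant. We may assume $L\ge e$, since otherwise $\cR_n\gtrsim1$. We claim that
\begin{equation}\label{eq:two}
n\tilde m(1)\ge L^b,\qquad n\tilde m(L)\ge1 .
\end{equation}
The first inequality follows from \eqref{eq:point} at $u=1$. If $\bar\eta=\eta$, the second follows from \eqref{eq:point} at $u=L$. Otherwise $b=s$, and the second follows from the first because $u^s\tilde m(u)$ is nondecreasing.

By \eqref{eq:point} and \eqref{eq:two}, $n\cR_n\gtrsim L^d$. If $\Delta>0$, we improve this as follows. Put
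\[
u_*=L^{(s-b)/(s-\kappa)}\in[1,L],\qquad U_*=(L/u_*)^s=L^bu_*^{-\kappa}\in[1,L^b].
\]
By Lemma~\ref{lem:shape}, $m(u_*)\asymp m(1)u_*^{-\kappa}$ if $a\ge u_*$, and $m(u_*)\asymp m(L)(L/u_*)^s$ if $a\le u_*$. In either case \eqref{eq:two} gives $nm(u_*)\gtrsim U_*$.

The truncation does not affect this bound. Indeed, if $\tilde m(u_*)=u_*^{-d}$, then \eqref{eq:point} at $u_*$ directly gives $n\tilde m(u_*)\ge L^b\ge U_*$. Hence \eqref{eq:point} yields
\begin{equation}\label{eq:ustar}
n\cR_n\gtrsim u_*^dU_*^{1-\rho},
\end{equation}
and the right side equals $L^{d+\Delta}$. In all cases $n\gtrsim L^{2\bar\eta+d+\Delta}$, which is equivalent to $\cR_n\gtrsim\varepsilon_n^2$. \qed

\subsection{Proof of Theorem \ref{thm:SE}}

Follow the preceding proof with $\bar\eta=\eta$ and $b=2\eta/\rho$, so that $d+b=2\eta+d+2\eta d/\gamma$. Inequalities \eqref{eq:point} and \eqref{eq:two} remain valid. Since $\log m(u)$ is affine in $u^2$, \eqref{eq:two} gives $nm(u_*)\ge e^{-b}L^b$ at $u_*=L/\sqrt{\log L}$. Thus \eqref{eq:ustar} holds with $U_*=L^b$. It reads $n\gtrsim L^{d+b}(\log L)^{-d/2}$, which gives the lower bound.

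For the upper bound, let $L^{d+b}=n(\log n)^{d/2}$ and choose $nm(u)=L^{b(1-u^2/L^2)}$. Then $a=L/\sqrt{b\log L}$ and $\sigma^2\asymp a^dL^b/n\asymp1$. Since $\psi(y)\le y^{1-\rho}$,
\[
\cR_n\lesssim\frac{a^dL^{b(1-\rho)}}{n}+L^{-2\eta}+L^{-2\eta}\int_1^L\Big(\frac{L^{u^2/L^2}}{u}\Big)^{2\eta}\frac{du}{u}.
\]
The first term is of order $L^{-2\eta}$. For $1\le u\le L$ we have $L^{u/L}\le eu$. So $L^{u^2/L^2}$ is at most $\sqrt{eu}$ on $[1,L/2]$ and at most $eu$ on $[L/2,L]$, and the integral is bounded. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

Write $\theta=(\sigma^2,a)$, let $\pi$ be its prior, and put $N=n\varepsilon_n^2\gtrsim n^{1-\rho}$. Let $q_\theta$ and $q_0$ be the densities of $N(0,I+K_\theta)$ and $N(w_0,I)$, evaluated at $Y$.

\emph{Step 1: large eigenvalues control the spread.} Let $Q_z(\theta)$ be the number of eigenvalues of $K_\theta$ exceeding $1/z$. We claim that for some fixed $z>1$ and all $\theta$ with $\sigma^2\le1$,
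\begin{equation}\label{eq:Q}
V_n\lesssim Q_z(\theta)+a^d+n^{1-\rho}.
\end{equation}
Let $H$ and $\varrho<1$ be as in Lemma~\ref{lem:shape}. That lemma implies $H(zm)\lesssim z^\varrho\{H(m)+a^d\}$. By monotonicity, $V_n\lesssim H$ for every spectral density. When $\sigma^2\le1$ we also have $H(m)\le n$. Moreover $H(m)\lesssim V_n+n^{1-\rho}$ in that case, by $\tilde m\asymp m$ and Jensen's inequality on the unit ball. Applying Lemma~\ref{lem:trace} to both $m$ and $zm$ gives
\[
cV_n\le\tr S(m)\le Q_z+\frac2z\tr S(zm)\le Q_z+Cz^{\varrho-1}(V_n+a^d+n^{1-\rho}),
\]
with constants independent of $z$. A large $z$ gives \eqref{eq:Q}.

\emph{Step 2: the marginal likelihood.} Let $(\sigma_*^2,a_*)$ be the choice in Theorem~\ref{thm:classes}(i), with covariance matrix $K_*$. Since $1\le a_*^d\le N$ and $1/n\le\sigma_*^2\le1$, the rectangle $[\sigma_*^2/2,\sigma_*^2]\times[a_*,2a_*]$ has prior mass at least $e^{-CN}$. On it, $cK_*\preceq K_\theta\preceq CK_*$ by Lemma~\ref{lem:shape}. With $G=(I+cK_*)^{-1}$,
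\[
-2\log(q_\theta/q_0)\le w_0^TGw_0+2w_0^TG\xi+\log\det(I+CK_*).
\]
The first and last terms are $O(N)$ by Lemmas~\ref{lem:decenter} and \ref{lem:logdet}. The middle term is centered with variance $O(N)$. Hence, with probability tending to one,
\begin{equation}\label{eq:denom}
\int(q_\theta/q_0)\,d\pi(\theta)\ge e^{-C_2N}.
\end{equation}

\emph{Step 3: discarding hyperparameters.} Let $M_1$ be a large constant. The set $\{a^d>M_1N\}$ has prior mass at most $e^{-cM_1N}$. By \eqref{eq:denom} and $E_{w_0}(q_\theta/q_0)=1$, its posterior mass tends to zero.

For the set $\Theta_1=\{\theta:\cD(m_\theta)+Q_z(\theta)>M_1N\}$ we sum square roots of prior masses, following \citet{walker}. Partition the $(\log\sigma^2,\log a)$ plane into squares of side $1/\{(1+s)n\}$, with prior masses $\pi_k$, $k\ge1$. Both coordinates have an exponential moment, so the Cauchy--Schwarz inequality gives $\sum_k\pi_k^{1/2}\lesssim n$.

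By Lemma~\ref{lem:shape}, there is a matrix $K_k$ with $K_\theta\preceq K_k\preceq e^{2/n}K_\theta$ throughout the $k$th square. The density $q_k$ of $N(0,I+K_k)$ then satisfies $q_\theta\le e\,q_k$ on that square. If $\mu_i$ are the eigenvalues of $K_k$, the Gaussian affinity formula gives
\[
E_{w_0}\sqrt{q_k/q_0}=\exp\Big\{-\frac18w_0^T(I+K_k/2)^{-1}w_0\Big\}\prod_i\frac{(1+\mu_i)^{1/4}}{(1+\mu_i/2)^{1/2}}.
\]
Each factor in the product equals one at $\mu_i=0$ and is strictly decreasing in $\mu_i$. Since $K_k/2\preceq K_\theta\preceq K_k$, the affinity is at most $e^{-cM_1N}$ whenever the square meets $\Theta_1$. On the event \eqref{eq:denom},
\[
\Pi(\Theta_1\mid Y)\le\Pi(\Theta_1\mid Y)^{1/2}\le e^{C_2N/2}\sum_k(e\,\pi_kq_k/q_0)^{1/2},
\]
where the sum is over the squares meeting $\Theta_1$. The expectation of the right side tends to zero for large $M_1$.

For all remaining $\theta$, \eqref{eq:Q} gives $\cD(m_\theta)+V_n+n^{1-\rho}\lesssim M_1N$. Integrating \eqref{eq:upper} over the posterior of $\theta$ completes the proof. \qed

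\section{Ancillary Results}

The first lemma is a form of the classical Plancherel--P\'olya inequality.

\begin{lemma}\label{lem:sampling}
Suppose $h\in L_2(\R^d)$ has spectrum in $\{|\lambda|\le\Lambda\}$, and the points of $\cX$ are at least $t^{-1/d}$ apart. Then $\sum_{x\in\cX}h(x)^2\lesssim(t+\Lambda^d)\|h\|_{L_2}^2$.
\end{lemma}

\begin{proof}
For a fixed Schwartz function $\chi$ we have $h=h*\Lambda^d\chi(\Lambda\,\cdot)$. By the Cauchy--Schwarz inequality, $h(x)^2\lesssim\int h(y)^2\Lambda^d|\chi(\Lambda(x-y))|dy$. A cube of side $1/\Lambda$ contains $O(1+t\Lambda^{-d})$ points of $\cX$. Hence $\sum_x\Lambda^d|\chi(\Lambda(x-y))|\lesssim t+\Lambda^d$ for all $y$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $R,\Lambda\ge1$ and $D=\lceil8R\Lambda\rceil$. Let $W$ be a centered stationary GP with RKHS $\HH$ and spectral measure $\nu$ supported in $\{|\lambda|\le\Lambda\}$. Put $\omega^2=e^{-2D}\int(|\lambda|/\Lambda)^{2D}d\nu$.
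\begin{itemize}
\item[(a)] On $\{|x|\le R\}$, every $h\in\HH$ is within $\omega\|h\|_\HH$ of a polynomial of degree less than $D$.
\item[(b)] On the same ball, $W$ is a random polynomial of degree less than $D$ plus a centered remainder with variance at most $\omega^2$ at each point.
\item[(c)] Suppose $d\nu=m(|\lambda|)1\{|\lambda|\le\Lambda\}d\lambda$ with $m\in\cM_n$ and $m(\Lambda)\le1$, and that $R\Lambda\ge n^c$ for a fixed $c>0$. Then $\omega^2\le n^{-3}$ for large $n$, uniformly in $m$, $R$ and $\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
For $|x|\le R$, the Taylor polynomial of $e^{i\langle\lambda,x\rangle}$ of degree $D-1$ has error at most
\[
(R|\lambda|)^D/D!\le(eR|\lambda|/D)^D\le e^{-D}(|\lambda|/\Lambda)^D .
\]
Inserting this in the spectral representations of $h$ and $W$ proves (a) and (b). For (c), once $2D\ge A$, condition \eqref{eq:growth} gives $\omega^2\lesssim e^{-2D}n^A\Lambda^d\le e^{-2D}n^AD^d$, and $D\ge n^c$.
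\end{proof}

\begin{lemma}\label{lem:logdet}
Consider a regular design. Let $\Lambda\ge1$ and $0\le y\le1$. Let $K_\nu$ be the covariance matrix of a spectral measure $\nu$ supported in $\{|\lambda|\le\Lambda\}$ with total mass $O(y\Lambda^d)$. Then
\[
\log\det(I+K_\nu)\lesssim\Lambda^d\psi(ny).
\]
Consequently, $\log\det(I+K)\lesssim V_n+n^{1-\rho}$ for every $m\in\cM_n$ with $\sigma^2\lesssim1$.
\end{lemma}

\begin{proof}
We have $\tr K_\nu\lesssim ny\Lambda^d$, which suffices if $ny\le1$. Otherwise let $R$ be the largest power of two not exceeding $(ny)^{1/(d+\gamma)}$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K_\nu$, padded with zeros, and put $I_r=\lceil8r\Lambda\rceil^d$ and $I_{1/2}=0$.

For $r\le R$, approximate the process by the polynomial of Lemma~\ref{lem:taylor}(b) on $\{|x|\le r\}$, and by zero outside. This approximation lies in a fixed space of dimension at most $I_r$. By Ky Fan's principle and (D1),
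\[
\sum_{i>I_r}\mu_i\lesssim y\Lambda^d(ne^{-16r}+nr^{-\gamma})\lesssim ny\Lambda^dr^{-\gamma}.
\]
Apply Jensen's inequality on each block $I_{r/2}<i\le I_r$, and use $\log(1+\mu_i)\le\mu_i$ for $i>I_R$. This gives
\[
\log\det(I+K_\nu)\lesssim\sum_{r\le R}(r\Lambda)^d\log(1+Cnyr^{-d-\gamma})+ny\Lambda^dR^{-\gamma}\lesssim(R\Lambda)^d\asymp\Lambda^d\psi(ny).
\]
For the last assertion, split the frequencies into the unit ball and dyadic shells, and use subadditivity together with $m(2^j)\lesssim m_j$.
\end{proof}

\begin{lemma}\label{lem:shape}
The Mat\'ern densities, and the CH densities with $\alpha\ne d/2$, satisfy
\[
m(u)\asymp\sigma^2a^{-d}\min\{(a/u)^\kappa,(a/u)^s\},\qquad\Big|\frac{\partial\log m(u)}{\partial\log a}\Big|\le s .
\]
If also $2v\ne\gamma$, then with $U=n\sigma^2a^{-d}$ and $\varrho=\max(1-\rho,d/s)<1$,
\[
H(m):=\int_{\R^d}\psi\{nm(|\lambda|)\}\,d\lambda\asymp a^d\min(U,U^\varrho).
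\]
\end{lemma}

\begin{proof}
Write $m(u)=\sigma^2a^{-d}g(u/a)$. By \eqref{eq:matern} and \eqref{eq:CH}, $g(x)$ is nonincreasing and $x^sg(x)$ is nondecreasing, which gives the derivative bound. The first estimate is immediate for the Mat\'ern class, and for the CH class when $x\ge1$. For $x\le1$, split \eqref{eq:CH} at $h=x^2$ to get
\[
g(x)\asymp x^{2\alpha-d}+\int_{x^2}^\infty h^{\alpha-d/2-1}e^{-h}dh\asymp x^{-\kappa}.
\]

Next, $H(m)=a^d\int\psi\{Ug(|x|)\}dx$. For $U\le1$ the integral is of order $U$, since $g$ is integrable. For $U\ge1$, the region $|x|\le1$ contributes order $U^{1-\rho}$, and the region $|x|\ge U^{1/s}$ contributes order $U^{d/s}$. The region between them contributes $O(U^{1-\rho}+U^{d/s})$, because $s(1-\rho)\ne d$.
\end{proof}

\end{document}
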